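# The Minimax Error for Cumulants of Every Order of a Nearly Gaussian Density, and When Fisher's k-Statistics Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately any estimator, biased or not, can measure the $n$th cumulant from $m$ independent samples of one real variable. The density is assumed proportional to $(1+a(x))e^{-x^2/2}$ with an unknown $|a|\le\varepsilon$, where $\varepsilon$ is small and $\varepsilon\ge m^{-\beta}$ for a fixed $\beta<1/2$. The minimax mean square error is found up to constant factors for all orders $n\ge3$ simultaneously. The usual value $n!/m$ has the right size only while $2^n\varepsilon^2=O(\sqrt n)$. The error then passes through a cascade of transitions, and it is later governed by one pair of zeros of the moment generating function. For $\varepsilon\to0$ we obtain exact constants in four regimes. Far above an order $N$ of size $\varepsilon\sqrt m\,\ln(1/\varepsilon)$, no estimator improves asymptotically on the constant zero. For $n=o(N)$, a clipped version of Fisher's k-statistic is asymptotically minimax. The k-statistic itself is asymptotically minimax outside one window of orders, inside which clipping strictly improves it.

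**Index Terms:** cumulant, estimation, higher order statistics, k-statistics, minimax risk.

## I. Introduction

Cumulants of order three and higher measure how a signal departs from Gaussian noise. They underlie polyspectra [1] and counting statistics, where orders up to 15 have been measured [2]. For a signal of unit variance, the customary mean square error assigned to an estimate of the cumulant $C_n$ from $m$ samples is
$$n!/m. \tag{1}$$
For fixed $n$, large $m$ and Gaussian data, this is the variance of Fisher's k-statistic $k_n$, the unique symmetric unbiased estimator of $C_n$ [3], [4]. Prasad and Menicucci identified (1) as the Cramér–Rao bound at the Gaussian [5].

Schefczik and Hägele [6] asked which estimator is best for a predominantly Gaussian signal. Extending work on $C_4$ [7], they minimized the Gaussian variance over unbiased polynomial estimators up to order four. For a signal of zero mean they improved on $\overline{x^3}$ by a factor of up to $5/2$. This Gauss-optimality compares unbiased estimators only, and it compares them at a distribution for which $C_n$ is known to vanish. It does not say what accuracy can be guaranteed when the signal is only close to Gaussian.

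For fixed $n$ and large $m$, such guarantees follow from the nonparametric information bound [8]. Tang, Han and Zhang recently found the minimax dependence on the dimension, again for fixed order [9]. We know of no earlier determination of the best attainable error as a function of the order.

Here we solve this problem for densities that differ from a Gaussian by a factor between $1-\varepsilon$ and $1+\varepsilon$, up to normalization. This is a density ratio class in the sense of [10]. It describes, for example, a Gaussian histogram distorted by slightly unequal converter bins. We cover every order and every estimator, for small $\varepsilon\ge m^{-\beta}$ with $\beta<1/2$.

The proofs use Hoeffding's decomposition [11] and the van Trees inequality [12]. Clipping an influence function goes back to Huber [13]. That very high cumulants are governed by the nearest singularities is Darboux's principle, applied to cumulants in [2]. The new work lies in solving the extremal problems over the whole class and in controlling all nonlinear terms uniformly in $n$.

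Section II states the results, which Table I summarizes. Section III reduces them to a bound on an influence function. Sections IV and V treat moderate and very high orders. Section VI adds knowledge of the mean and variance, and Section VII gives an example. The Appendix contains a lemma on zeros.

## II. Cumulants of Nearly Gaussian Signals

Let $\gamma$ be the standard normal law and $X\sim\gamma$. We write $\langle\cdot\rangle$ and $\|\cdot\|$ for the expectation and the $L^2$ norm under $\gamma$ or its powers. A subscript $P$ indicates another law. An overline is the mean over the $m$ samples, and $H_n$ is the monic Hermite polynomial, so that $\|H_n\|^2=n!$.

Let $\mathcal P_\varepsilon$ consist of all probability laws proportional to $(1+a)\gamma$ with measurable $|a|\le\varepsilon$. For a measurable function $\hat c$ of the samples, put
$$R(\hat c)=\sup_{P\in\mathcal P_\varepsilon}\big\langle(\hat c-C_n(P))^2\big\rangle_P,\qquad R^*=\inf_{\hat c}R(\hat c).$$
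For small $\varepsilon$, let $\omega$ be the largest solution of
$$\varepsilon\,e^{\omega^2/2}\langle|\cos\omega X|\rangle=1 .$$
We shall see that $\omega^2=2\ln(\pi/2\varepsilon)+O(\varepsilon^4)$. Define
$$q=e^{-\omega^2/2},\qquad N=\omega^2q\sqrt m,\qquad B=(n-1)!\,\omega^{-n},\qquad b=\sqrt{2\ln(m\varepsilon^2)} .$$
The *clipped k-statistic* is
$$k_n^{\rm clip}=k_n-\overline{H_n(x)1_{|x|>b}}+\langle H_n1_{|x|>b}\rangle .$$

**Theorem 1.** *For each $\beta\in(0,1/2)$ there are $\varepsilon_0,K>0$ with the following property. If $m^{-\beta}\le\varepsilon\le\varepsilon_0$ and $n\ge3$, then $\Phi/K\le R^*\le K\Phi$, where*
$$\Phi=\begin{cases}\dfrac{n!}{m}\Big(1+n^{-1/2}\max\limits_{r\ge2}r^nq^{2r-2}\Big),& n\le\omega^4,\\[2mm] B^2\min(1,n^2/N^2),& n>\omega^4.\end{cases}$$
*Moreover, $R(k_n)\le K\Phi$ for $n\le N/K$.*

In the next two theorems $\beta<1/2$ is fixed, $m\to\infty$, $\varepsilon\to0$ with $\varepsilon\ge m^{-\beta}$, and $n\ge3$ may depend on $m$. Put $c_r=1/\ln(1+1/r)$.

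**Theorem 2.**

*(a) If $\limsup n/\omega^2<c_1$, then $R(k_n)\sim n!/m$ and*
$$R^*\sim f\,\frac{n!}{m},\qquad f=\frac2\pi\arcsin\min\Big(1,\frac{b}{2\sqrt n}\Big).$$

*(b) If $n/\omega^2$ converges to a point of $(c_{r-1},c_r)$ for a fixed $r\ge2$, then*
$$R^*\sim\theta_r\frac{n!}{m},\qquad \theta_r=\sqrt{\frac2{\pi n}}\;\frac{r^{n+1}q^{2r-2}}{\sqrt{r^2-1}} .$$

*(c) If $n/\omega^4\to\infty$ and $n/N\to0$, then $R^*\sim2B^2n^2/N^2$.*

*(d) If $n/N\to\infty$, then $R^*\sim R(0)\sim4B^2$.*

**Theorem 3.** *If $n=o(N)$, then $R(k_n^{\rm clip})\sim R^*$. If in addition $\liminf n/\omega^2>c_1$ or $\limsup 4n/b^2\le1$, then $R(k_n)\sim R^*$.*

Theorem 3 includes the transitions between the intervals in (b), and the range $n\asymp\omega^4$. There we do not have the constant in closed form.

**Table I.** Overview of Theorems 2 and 3.

| Order | $R^*\sim$ | Attained by | Least favourable $a$ |
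|---|---|---|---|
| $n/\omega^2<c_1$ | $f\,n!/m$ | $k_n^{\rm clip}$ | near $0$ |
| $c_{r-1}<n/\omega^2<c_r$ | $\theta_r\,n!/m$ | $k_n$ | square wave of frequency $\sqrt{n/r}$ |
| $\omega^4\ll n\ll N$ | $2B^2n^2/N^2$ | $k_n$ | square wave of frequency $\omega$ |
| $n\gg N$ | $4B^2$ | the constant $0$ | square waves of frequency $\omega$ |

It suffices to prove Theorem 1 along sequences with $\varepsilon\to0$, since a failure would produce such a sequence. We may also pass to subsequences. We therefore assume throughout that $\varepsilon\to0$, and that either $n=O(\omega^4)$ or $n/\omega^4\to\infty$. The letters $K$ and $c$ denote positive constants that may change from line to line. All estimates are uniform in $a$. We often use $\omega^2=O(\ln m)$, $b\ge c\omega$ and $q\sqrt m\ge m^c$.

## III. Variances and Lower Bounds

### A. The generating function

Write $t=\sigma+i\tau$ and $e_t(x)=e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$. Then $\langle e_te_{t'}\rangle=e^{tt'}$ and $\|e_t\|=e^{|t|^2/2}$. Put
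$$A(t)=\langle a\,e_t\rangle=e^{\tau^2/2}\langle a(X+\sigma)e^{i\tau X}\rangle. \tag{2}$$
Then $\langle e_t\rangle_P=(1+A(t))/(1+A(0))$. For $n\ge3$ it follows that
$$C_n(P)=n!\,[t^n]\ln(1+A(t)),$$
where $[t^n]$ denotes the Taylor coefficient at zero. By (2),
$$|A(t)|\le\varepsilon\,\kappa(\tau)e^{\tau^2/2},\qquad \kappa(\tau)=\max_\alpha\langle|\cos(\tau X+\alpha)|\rangle\le1. \tag{3}$$
The Fourier series of $|\cos|$ gives
$$\langle|\cos(\tau X+\alpha)|\rangle=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}e^{-2j^2\tau^2}\cos2j\alpha}{4j^2-1}.$$
Since $1-\cos2j\alpha\le j^2(1-\cos2\alpha)$, the maximum is at $\alpha=0$ when $|\tau|\ge1$. Also $\kappa(\tau)=(2/\pi)(1+O(e^{-2\tau^2}))$. Hence
$$q=\varepsilon\kappa(\omega)=(2\varepsilon/\pi)(1+O(q^4)).$$
The bound (3) is $O(\varepsilon)$ for bounded $\tau$ and increases for large $|\tau|$. Thus
$$|A|<1\ \text{ for }|\tau|<\omega,\qquad |A|\le2/3\ \text{ for }\tau^2\le\omega^2-1. \tag{4}$$

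Consider the square wave $a=\varepsilon\,\mathrm{sign}\cos(\lambda x+\alpha)$ with $\lambda$ large and $\lambda^2\le2\omega^2$. Its harmonic of odd index $j\in\mathbb Z$ contributes $\pm(2\varepsilon/\pi|j|)e^{ij\alpha}e^{ij\lambda t-j^2\lambda^2/2}$ to $A$. For $0.7\le\tau/\lambda\le1.4$ the term $j=-1$ dominates, and
$$A(t)=q\,e^{-i\alpha}e^{-i\lambda t-\lambda^2/2}\big(1+O(e^{-\lambda^2})\big). \tag{5}$$

We need two classical facts about Hermite polynomials. The first is Cramér's inequality $|H_n(x)|\le1.09\sqrt{n!}\,e^{x^2/4}$ [14, 22.14.17]. The second is that, under the probability law $H_n^2\gamma/n!$, the variable $x/(2\sqrt n)$ tends to the arcsine law on $[-1,1]$ as $n\to\infty$. Indeed, the three-term recurrence shows that the $2j$th moment of $x$ is asymptotic to $\binom{2j}{j}n^j$. As $b\to\infty$, we obtain for bounded and unbounded $n$ alike
$$\|H_n1_{|x|\le b}\|^2=(f+o(1))\,n!,\qquad \|H_n1_{b-2<|x|\le b}\|^2=o(n!). \tag{6}$$

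### B. The variance of $k_n$

Fix $P\in\mathcal P_\varepsilon$ and define
$$g_k(x_1,\dots,x_k)=(-1)^{k-1}\frac{n!}{k}[t^n]\prod_{i\le k}\Big(\frac{e_t(x_i)}{\langle e_t\rangle_P}-1\Big).$$
Expanding the logarithm gives, for every law $P'$ with $n$ moments,
$$C_n(P')=C_n(P)+\sum_{k=1}^n\langle g_k\rangle_{P'}. \tag{7}$$
Let $n\le m$, and replace each expectation in (7) by the average over distinct sample indices. The result is a symmetric unbiased polynomial, so it equals $k_n$ [4]. Each $g_k$ has $P$-mean zero in each argument. Therefore
$$\big\langle(k_n-C_n)^2\big\rangle_P=\sum_{k=1}^n\binom mk^{-1}\|g_k\|_P^2. \tag{8}$$

Define
$$G_k=n!\,[t^n]\frac{e_t(x_1)\cdots e_t(x_k)}{(1+A(t))^k},\qquad \psi_a=G_1 .$$
The kernel $g_k$ is an orthogonal projection in $L^2(P^k)$ of $\pm(1+A(0))^kG_k/k$. Since $dP/d\gamma=1+O(\varepsilon)$,
$$\|g_k\|_P\le2^k\|G_k\|,\qquad g_1=(1+A(0))\psi_a. \tag{9}$$
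Finally, put
$$W=\sup_a\|\psi_a-H_n1_{|x|>b}\|,\qquad D_k=(k/m)^{k/2}\sup_a\|G_k\| .$$

**Lemma 1.** *Suppose that $n\le m$, that $\sqrt{n!}=O(W)$, and that*
$$\sum_{k=2}^nT^kD_k=o(W/\sqrt m)\quad\text{for each fixed }T. \tag{10}$$

*(i) Then $R(k_n^{\rm clip})\le(1+o(1))W^2/m$ and $R(k_n)\sim\sup_a\|\psi_a\|^2/m$.*

*(ii) Fix $\rho>0$. Suppose that for each fixed $T\ge1$ there are $\eta\in(0,1)$, a function $a$ with $|a|\le(1-\eta)\varepsilon$, and a bounded $v\neq0$ such that*
$$\langle\psi_av\rangle\ge(\rho-o(1))W\|v\|,\qquad \frac{\sup|v|}{\|v\|}\le\frac{\eta\varepsilon\sqrt m}{8T}. \tag{11}$$
*Then $R^*\ge(\rho^2-o(1))W^2/m$.*

*Proof.* (i) Since $\binom mk\ge(m/k)^k$, (9) and (10) show that the terms $k\ge2$ in (8) sum to $o(W^2/m)$. Also $\sup_a\|\psi_a\|\ge\|\psi_0\|=\sqrt{n!}$, so $\sup_a\|\psi_a\|\asymp W$. This gives the claim for $k_n$.

Clipping changes only the term $k=1$, which becomes at most $(1+o(1))W^2/m$. It also adds a bias. By the Cauchy–Schwarz inequality, the squared bias is at most
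$$K\varepsilon^2n!\,\gamma(|x|>b)\le Kn!/(mb)=o(W^2/m).$$

(ii) Let $P$ correspond to $a$. Put $h=(v-\langle v\rangle_P)/\|v\|_P$ and $P_u=(1+uh/\sqrt m)P$ for $|u|\le T$. By (11), $P_u\in\mathcal P_\varepsilon$. The Fisher information about $u$ in $m$ samples is at most $1+o(1)$. By (7), (9) and (10), uniformly in $u$,
$$\frac{d}{du}C_n(P_u)=\frac{\langle g_1h\rangle_P+o(W)}{\sqrt m}\ge(\rho-o(1))\frac W{\sqrt m}.$$
The van Trees inequality [12] bounds the Bayes risk below by the squared prior mean of this derivative, divided by the sum of the mean sample information and the prior information. The prior proportional to $\cos^2(\pi u/2T)$ has information $\pi^2/T^2$. Let $m\to\infty$ and then $T\to\infty$. ∎

## IV. Orders $n=O(\omega^4)$

Put
$$p_r=r^{n/2}q^{r-1},\qquad p=\max_{r\ge1}p_r,\qquad Y=1+n^{-1/4}\max_{r\ge2}p_r,\qquad \Lambda=n!\,(e/n)^{n/2}.$$
Stirling's formula gives $\Lambda\le2n^{1/4}\sqrt{n!}$, and $\Lambda^2\sim n!\sqrt{2\pi n}$ if $n\to\infty$. We call a function *negligible* if its norm is $o(\sqrt{n!}\,Y)$. Since $\Lambda p\le2\sqrt n\sqrt{n!}\,Y$, any function of norm at most $\Lambda p\,\omega^Ke^{-c\sqrt\omega}$ is negligible.

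### A. The nonlinear terms

Near $t=0$ we have
$$(1+A)^{-k}=\sum_{r\ge k}\binom{r-1}{k-1}(-A)^{r-k}.$$
Estimate the $r$th term of $G_k$ by Cauchy's formula on the circle $|t|^2=s:=n/r$. Let $\nu_r$ be the maximum of $e^{-s/2}|A|/q$ on this circle, or $1$ if that is larger. The term has norm at most
$$\binom{r-1}{k-1}\Lambda\,p_r\,q^{1-k}\nu_r^{\,r}. \tag{12}$$
By (3), $\nu_r\le2$ always. For large $s$, treating $\tau^2\le s/2$ and $\tau^2>s/2$ separately gives $\nu_r\le1+O(e^{-s}+q^4)$.

Put $J=2\lceil2n/\omega^2\rceil=O(\omega^2)$. For $r\le J$ we have $\nu_r^r=O(1)$: either $n<\omega^2$ and $J\le4$, or else $s\ge\omega^2/6$. For $j\ge J/2$ we have $p_{j+1}/p_j\le e^{n/2j}q\le q^{1/2}$. Hence $p_r\le q^{r/4}p$ for $r>J$. Summing (12) over $r$ gives
$$\|G_k\|\le K\Lambda p\,J^kq^{1-k}.$$
Consequently,
$$\sum_{k=2}^nT^kD_k\le\frac{K\Lambda p}{\sqrt m}\sum_{k\ge2}\frac{(TJ\sqrt n)^k}{(q\sqrt m)^{k-1}}=o\Big(\frac{\sqrt{n!}\,Y}{\sqrt m}\Big). \tag{13}$$

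### B. The influence function

For $k=1$ the terms of the expansion are
$$\psi^{(r)}=(-1)^{r-1}\Lambda r^{n/2}\int_0^{2\pi}e^{-in\vartheta}\big(e^{-s/2}e_t\big)\big(e^{-s/2}A(t)\big)^{r-1}\frac{d\vartheta}{2\pi},\qquad t=\sqrt s\,e^{i\vartheta}. \tag{14}$$
In particular $\psi^{(1)}=H_n$. Let $I=\{r\ge2:p_r\ge e^{-\omega}p\}$. By (12) and the bounds following it,
$$\psi_a=H_n+\chi+\text{negligible},\qquad \chi=\sum_{r\in I}\psi^{(r)}. \tag{15}$$

Let $r\in I$. Comparing $p_r$ with $p_{r-1}$ and $p_{r+1}$ gives
$$n\ln\frac r{r-1}\ge\omega^2-2\omega,\qquad n\ln\frac{r+1}r\le\omega^2+2\omega.$$
Therefore
$$0.7\,\omega^2\le s\le1.25\,\omega^2. \tag{16}$$

On the two arcs $|\sigma|\le\omega^{1/4}$ of the circle, (3) gives
$$e^{-s/2}|A|\le qe^{-\sigma^2/2}\big(1+O(e^{-\omega^2})\big),$$
and $|d\vartheta|=(1+o(1))|d\sigma|/\sqrt s$. Off these arcs, $e^{-s/2}|A|\le\varepsilon e^{-\sigma^2/2}\le qe^{-\sigma^2/4}$. That part of (14) is negligible, even after summation over $I$.

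Let $\Psi_r$ be the contribution of the upper arc. The lower arc contributes its complex conjugate. For $t,t'$ on the upper arc,
$$|\langle e_te_{t'}\rangle|\le1,\qquad |\langle e_t e_{\bar t'}\rangle|=e^{s-|t-t'|^2/2}\le e^{s-(\sigma-\sigma')^2/2}.$$
The first bound makes $\langle\Psi_r^2\rangle$ exponentially smaller than $\Lambda^2p_r^2$. The second gives
$$2\|\Psi_r\|^2\le(1+o(1))\frac{2\Lambda^2p_r^2}{4\pi^2s}\iint e^{-\frac{(r-1)(\sigma^2+\sigma'^2)+(\sigma-\sigma')^2}{2}}d\sigma\,d\sigma'\sim n!\,\theta_r, \tag{17}$$
because the double integral equals $2\pi/\sqrt{r^2-1}$. Thus $\|\psi^{(r)}\|^2\le(1+o(1))n!\,\theta_r$. Note that $\theta_r\asymp n^{-1/2}p_r^2$.

The function $\ln p_r$ is concave in $r$. On the interval spanned by $I$, its second derivative is $-s^2/2n\le-c$. Hence $\sum_{r\in I}p_r=O(\max_{r\ge2}p_r)$, and so
$$W=O(\sqrt{n!}\,Y).$$

We also need a bound in $L^3$. We have $\|e^{-s/2}e_t\|_3=e^{\sigma^2/2}$, and for $r\ge2$ this growth is cancelled by the factor $e^{-(r-1)\sigma^2/2}$ from (3). So $\|\psi^{(r)}\|_3\le K\Lambda p_r$ for $r\in I$, and
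$$\|\chi\|_3\le\omega^K\sqrt{n!}\,Y. \tag{18}$$

### C. Square waves attain the bound

Fix $r\in I$, put $\lambda=\sqrt{n/r}$, and take $a=\varepsilon\,\mathrm{sign}\cos(\lambda x+\alpha)$. By (16), formula (5) holds on the upper arc of every $r'\in I$. Up to errors whose sum is negligible,
$$\Psi_{r'}=e^{-i(r'-1)\alpha}\Psi^0_{r'},$$
where $\Psi^0_{r'}$ is obtained from the main term of (5) with $\alpha=0$. The average over $\alpha$ of $\|2\,\mathrm{Re}\sum_{r'}e^{-i(r'-1)\alpha}\Psi^0_{r'}\|^2$ equals $2\sum_{r'}\|\Psi^0_{r'}\|^2$. Hence, for some $\alpha$,
$$\|\chi\|\ge\sqrt2\,\|\Psi_r^0\|-o(\sqrt{n!}\,Y).$$

On the upper arc of $r$ we have $\vartheta=\pi/2-\arcsin(\sigma/\lambda)$ and $n=r\lambda^2$. Apart from a constant phase, the scalar factor $e^{-in\vartheta}(e^{-s/2}A)^{r-1}$ in $\Psi_r^0$ is therefore
$$q^{r-1}\exp\big(i\lambda\sigma-(r-1)\sigma^2/2+O(r|\sigma|^3/\lambda)\big).$$
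Moreover,
$$e^{-s}\langle e_te_{\bar t'}\rangle=\exp\big(-i\lambda(\sigma-\sigma')-(\sigma-\sigma')^2/2+O((|\sigma|^3+|\sigma'|^3)/\lambda)\big).$$
The linear phases cancel in $\|\Psi^0_r\|^2$. Substitute $\sigma=y/\sqrt r$ and $\sigma'=y'/\sqrt r$. The error terms then tend to zero, and the integrand is dominated by $Ke^{-(y^2+y'^2)/4}$. Thus (17) is asymptotically an equality:
$$2\|\Psi_r^0\|^2\sim n!\,\theta_r. \tag{19}$$

We can now conclude that
$$W\asymp\sqrt{n!}\,Y. \tag{20}$$
If $Y\to\infty$, use (15) and (19) with the $r$ that maximizes $p_r$. If $Y$ is bounded, then $n=O(\omega^2)=O(b^2)$, so $f\ge c$. In that case take $a=0$ and use (6).

### D. A bounded direction

Take any $a$ with $\|\psi_a-H_n1_{|x|>b}\|\ge(\rho-o(1))W$. Replace it by $(1-\eta)a$, where $\eta=e^{-b/2}$. This multiplies $\psi^{(r)}$ by $(1-\eta)^{r-1}$, so the change in $\psi_a$ is negligible. Set
$$v=\big(H_n+\chi\,1_{|\chi|\le We^b}\big)1_{|x|\le b-2}.$$
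The set on which $\chi$ has been removed has $\gamma$-measure $O(e^{-2b})$. By Hölder's inequality and (18), the removed part is negligible. Together with (6) and (15), this gives
$$\|v-(\psi_a-H_n1_{|x|>b})\|=o(W).$$
Since $v$ vanishes for $|x|>b$, the first condition in (11) follows. Cramér's inequality gives $\sup|v|\le KWe^{b^2/4-b}$, whereas $\eta\varepsilon\sqrt m=e^{b^2/4-b/2}$. This is the second condition.

Choose $a$ with $\rho=1$. Lemma 1, (13) and (20) yield
$$R^*\sim R(k_n^{\rm clip})\sim W^2/m\asymp n!\,Y^2/m,\qquad R(k_n)=O(R^*). \tag{21}$$
This is the first line of Theorem 1.

For $n\asymp\omega^4$, the maximum of $p_r$ over the integers is within a constant factor of its maximum over real $r$, which is attained at $r=n/\omega^2$. Stirling's formula then gives $n!\,Y^2/m\asymp B^2n^2/N^2$. So the second line of Theorem 1 also holds in this range.

In case (a) of Theorem 2 the set $I$ is empty and $Y\to1$, so (6) and (15) give the result. In case (b) we have $I=\{r\}$ and $\theta_r\to\infty$, so (17) and (19) give $W^2\sim n!\,\theta_r$.

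Under either additional assumption of Theorem 3 we have $\|H_n1_{|x|>b}\|=o(W)$: in the first case because $Y\to\infty$, and in the second because $f\to1$. Lemma 1(i) then gives $R(k_n)\sim R^*$.

## V. Orders $n/\omega^4\to\infty$

Put $\xi=n/N$. We use the following lemma, which is proved in the Appendix.

**Lemma 2.** *There is an absolute constant $\ell\in(0,1/10)$ such that the following holds for small $\varepsilon$, all $|a|\le\varepsilon$, and all $z,t_0$ in the disc $|t|^2\le\omega^2+3$.*

*(i) If $1+A(z)=0$, then $|\mathrm{Im}\,z|\ge\omega$ and $A'(z)=i\,\mathrm{Im}\,z+O(1)$. Moreover, $|1+A(t)|\ge\omega|t-z|/6$ for $|t-z|\le2\ell/\omega$.*

*(ii) If $\delta=1+A(t_0)$ satisfies $|\delta|\le\ell/13$, then $1+A$ has a zero within $12|\delta|/\omega$ of $t_0$. It equals $t_0-\delta/A'(t_0)+O(|\delta|^2/\omega)$.*

### A. One pair of zeros dominates

By (i), the zeros are simple and more than $2\ell/\omega$ apart. Let $\Omega$ be the union of the disc $|t|^2<\omega^2+1$ with all discs of radius $\ell/\omega$ that are centred at zeros and meet it. The zeros in $\Omega$ satisfy
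$$\omega^2+(\mathrm{Re}\,z)^2\le|z|^2\le\omega^2+2,\qquad \omega\le|\mathrm{Im}\,z|\le\omega+1/\omega.$$
Each vertical strip of width $1/\omega$ thus contains $O(1)$ of them, and $\partial\Omega$ has length $O(\omega)$. On $\partial\Omega$ we have $\omega^2+1\le|t|^2\le\omega^2+2$. By (ii), we also have $|1+A|\ge\ell/13$ there.

Call a zero *leading* if $|z|^2\le\omega^2+\ell^2/(4\omega^2)$. By the separation of the zeros, there is at most one conjugate pair of leading zeros. The other zeros in $\Omega$ satisfy
$$\sum|z/\omega|^{-n}\le K\sum_{j\ge0}\exp\Big(-\frac{n\max(\ell^2/4,\,j^2)}{4\omega^4}\Big)\to0. \tag{22}$$

Move the contour in Cauchy's formula to $\partial\Omega$. There $|t|^{-n}\le\omega^{-n}e^{-n/4\omega^2}$, and $n/\omega^2\ge\sqrt n$. So $\partial\Omega$ contributes $o(B)$ to $C_n=(n-1)!\,[t^{n-1}]A'/(1+A)$. It contributes at most $B(K/q)^k$ to $\|G_k\|$.

Let $z$ be the leading zero in the upper half-plane. If there is none, the terms containing $z$ below are omitted. The residue theorem and (22) give
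$$C_n=-2(n-1)!\,\mathrm{Re}\,z^{-n}+o(B), \tag{23}$$
$$\psi_a=-2\,n!\,\mathrm{Re}\frac{z^{-n-1}e_z}{A'(z)}+o(B\xi\sqrt m), \tag{24}$$
where the last error is in $L^2(\gamma)$. Here $B\xi\sqrt m=n!\,\omega^{-n-2}/q$, which is much larger than $\sqrt{n!}$.

Since $\|e_z\|\sim1/q$ and $|\langle e_z^2\rangle|\le1$, equations (23) and (24) imply
$$R(0)\le(4+o(1))B^2,\qquad W^2\le(2+o(1))B^2\xi^2m. \tag{25}$$

### B. The nonlinear terms

Suppose first that $k\le\ell n/\omega^2$. Estimate the residue of $G_k$ at a zero $z\in\Omega$ on the circle of radius $k\omega/n$ around $z$. On this circle
$$|t|^{-n}\le K^k|z|^{-n},\qquad |1+A|\ge k\omega^2/6n,\qquad \|e_t\|\le K/q.$$
The residue therefore has norm at most $(n-1)!\,|z|^{-n}(Kn/k\omega^2q)^k$. By (22), the sum of $|z|^{-n}$ over all zeros in $\Omega$ is $O(\omega^{-n})$.

If $k>\ell n/\omega^2$, use instead the circle $|t|^2=\omega^2-1$ and (4). Since $n\le e^{n/\omega^2}\le K^k$, this gives
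$$\|G_k\|\le n!\,\omega^{-n}e^{n/\omega^2}(3/q)^k\le B(K/q)^k.$$

In both cases $\|G_k\|\le B(K/q)^k\max(1,n/k\omega^2)^k$. As $\sqrt k\le\sqrt n\le n/\omega^2$ for $k\le n$, we obtain
$$D_k\le B(K\xi)^k. \tag{26}$$

### C. The case $\xi\to0$

Take $\eta=16T/(\varepsilon\sqrt m)$ and $a=-(1-\eta)\varepsilon\,\mathrm{sign}\cos\omega x$. The definition of $\omega$ gives exactly $1+A(i\omega)=\eta$. By Lemma 2(ii), there is a zero $z=i\omega+O(\eta/\omega)$.

Because $n\eta/\omega^2=O(\xi)\to0$, this zero is leading and $|z|^{-n}\sim\omega^{-n}$. Also $\|e_z-e_{i\omega}\|=O(\eta/q)$, and $e_{i\omega}=e^{i\omega x}/q$. So (24) becomes
$$\psi_a=2B\xi\sqrt m\,\big(\cos(\omega x+\alpha)+o(1)\big)\quad\text{in }L^2(\gamma)$$
for some $\alpha$. With (25), this shows that $W^2\sim2B^2\xi^2m$.

The function $v=\cos(\omega x+\alpha)$ satisfies (11) with $\rho=1$. The bound (26) gives (10), and $n=o(N)$ gives $n\le m$. Lemma 1 now yields
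$$R^*\sim R(k_n^{\rm clip})\sim R(k_n)\sim2B^2\xi^2.$$
This proves Theorem 2(c) and completes the proof of Theorem 3.

### D. The case $\xi\ge c$

The upper bound is in (25). For the lower bound, fix $w\in(0,1)$ and mix two square waves:
$$a_u=-\varepsilon\big[(1-u)\,\mathrm{sign}\cos\omega x+u\,\mathrm{sign}\cos(\omega x+w)\big].$$
Here $u=y\omega^2/(n\sin w)$ with $0\le y\le2\pi$, so that $u\to0$ and $|a_u|\le\varepsilon$.

By (5) and the definition of $\omega$,
$$1+A(i\omega)=u\big(1-e^{-iw}+o(1)\big).$$
Also $A'(i\omega)\sim i\omega$, by (27) in the Appendix. Lemma 2(ii) gives a leading zero
$$z=i\omega\Big(1+\frac yn\big(i+\tan(w/2)+o(1)\big)\Big).$$
By (23),
$$C_n=-2B\Big(e^{-y\tan(w/2)}\cos(y+n\pi/2)+o(1)\Big).$$
Choose two values of $y$ at which the cosine equals $1$ and $-1$. The corresponding laws $P_1,P_2$ have cumulants that differ by
$$\Delta\ge\big(4e^{-2\pi\tan(w/2)}-o(1)\big)B.$$
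Their $\chi^2$ divergence is $O(\varepsilon^2\omega^4/n^2)=O(1/m\xi^2)$, with a constant depending on $w$.

Let $d$ be the total variation distance between $P_1^m$ and $P_2^m$. The two-point bound gives $R^*\ge(1-d)\Delta^2/4$. The standard inequalities $1-d\ge\frac12e^{-m\chi^2}$ and $d^2\le m\chi^2/2$ are in [15, Ch. 2].

For $\xi\ge c$ we conclude that $R^*\ge cB^2$, which completes the proof of Theorem 1. If $\xi\to\infty$, then $d\to0$. Letting $w\to0$ afterwards proves Theorem 2(d). ∎

## VI. Known Mean and Variance

The estimators of [6], [7] exploit a known mean. At moderate orders this knowledge does not lower the minimax error to leading order, even if the variance is known too.

**Corollary.** *The first line of Theorem 1 and parts (a) and (b) of Theorem 2 remain true when $\mathcal P_\varepsilon$ is restricted to laws with $C_1=0$ and $C_2=1$.*

*Proof.* Only the lower bounds need attention. For these statements, Section IV-D may be started from $a=0$ or from a square wave of frequency $\lambda\asymp\omega$. The restriction reads $\langle aH_1\rangle=\langle aH_2\rangle=0$. Fix bounded functions $\pi_1,\pi_2$ with $\langle\pi_iH_j\rangle=\delta_{ij}$.

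For the square wave, $\langle aH_j\rangle=O(\varepsilon\lambda^2e^{-\lambda^2/2})$. Subtract $\sum_j\langle aH_j\rangle\pi_j$ and rescale so that $|a|\le\varepsilon$. This enforces the restriction and changes $a$ by $O(\varepsilon e^{-\lambda^2/3})$ uniformly. By (14) and (15), the change in $\psi_a$ is negligible.

Now let $j\in\{1,2\}$. We have $\langle H_nH_j\rangle=0$ and $\langle H_nH_j1_{|x|>b}\rangle=o(\sqrt{n!})$. Since $\langle e_tH_j\rangle=t^j$, (14) and (16) give $\langle\chi H_j\rangle=o(W)$. Hence $\langle vH_j\rangle_P=o(W)$.

Subtract from $v$ a combination of $\pi_1,\pi_2$ with coefficients $o(W)$ so that both of these expectations vanish. Condition (11) is preserved. All laws $P_u$ in Lemma 1 now obey the restriction. ∎

## VII. Example

Take $\varepsilon=m^{-1/4}$ and write $L=\ln m$. Then $\omega^2\sim L/2$, $b^2=L$ and $N\sim m^{1/4}L/\pi$.

For fixed $n$ we have $R^*\sim n!/m$, also with known mean and variance. For $n=3$ this is $6/m$, against the Gaussian variance $15/m$ of $\overline{x^3}$. So no estimator, biased or not, improves in the worst case on the asymptotic factor $5/2$ found in [6].

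The k-statistic remains minimax up to $n\approx L/4$. Between $L/4$ and $L/(2\ln2)\approx0.72L$, clipping reduces its worst-case error by the factor $1/f$. Towards the upper end of this window, $1/f$ grows to about $2.5$.

At any larger fixed ratio $n/L$, the k-statistic is minimax again, but (1) is too small by a power of $m$. For example, at $n\sim L$ the term $r=2$ dominates, and every estimator has worst-case error at least
$$m^{\ln2-1/2+o(1)}\,n!/m\approx m^{0.19}\,n!/m.$$
Once $n\gg m^{1/4}\ln m$, the data no longer reduce the worst-case error to leading order.

## VIII. Conclusion

For one real variable with density ratio class $\mathcal P_\varepsilon$, small $\varepsilon\ge m^{-\beta}$ and $\beta<1/2$, we have found the minimax error of every cumulant of order at least three, up to constant factors. As $\varepsilon\to0$, a clipped k-statistic attains the minimax error asymptotically at all orders $n=o(N)$, and the constant zero does so for $n\gg N$.

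Closed-form constants at the boundaries between regimes remain open, as do exact constants for fixed $\varepsilon$. The corresponding problem for joint cumulants of several variables, which is the one needed for polyspectra, is not treated here.

## Appendix: Proof of Lemma 2

On the disc $|t|^2\le\omega^2+4$ we have $\varepsilon e^{\tau^2/2}=O(1)$. Differentiation gives
$$A'(t)=\langle a(X)(X-t)e_t(X)\rangle=e^{\tau^2/2}\langle a(X+\sigma)(X-i\tau)e^{i\tau X}\rangle,$$
and a similar formula holds for $A''$. Hence, on this disc,
$$A'=-i\tau A+O(1),\qquad A''=O(\omega^2). \tag{27}$$

Suppose that $|t_0|^2\le\omega^2+3$ and $|1+A(t_0)|\le1/2$. Then $|A(t_0)|\ge1/2$, so (3) forces $(\mathrm{Im}\,t_0)^2\ge\omega^2-K$. By (27), $|A'(t_0)|\ge\omega/3$. For a small absolute constant $\ell$ and $|t-t_0|\le2\ell/\omega$, Taylor's formula gives
$$|A(t)-A(t_0)-A'(t_0)(t-t_0)|\le K\omega^2|t-t_0|^2\le\tfrac12|A'(t_0)|\,|t-t_0|. \tag{28}$$

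Take $t_0=z$ to be a zero. Then (4), (27) and (28) give (i).

For (ii) we may assume $\delta\ne0$. Compare $1+A(t)$ with $A'(t_0)(t-t_0)$ on the circle $|t-t_0|=12|\delta|/\omega$. There $|\delta|\le\frac14|A'(t_0)||t-t_0|$, so by (28) the difference of the two functions is smaller in modulus than the second. Rouché's theorem gives a zero inside the circle. The first inequality in (28) gives its stated position. ∎
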